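\documentclass[letter,twocolumn]{jpsj3}
\usepackage{amsthm}
\usepackage{txfonts}

\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Logarithmic Barrier for Score-Hamiltonian Sampling\\ with a Learned Multiplicative Connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}

\abst{
Imaginary-time sampling with an exact Score Hamiltonian and a learned multiplicative counterdiabatic term is known to reach any power of the run time $T$ for a fixed gapped target on a grid.
We determine what can be guaranteed uniformly over targets, at a fixed noising rate $\beta\geq1$.
Consider Gaussian smoothings of distributions in a ball of radius $R$ in $\mathbb R^d$, with $d\geq2$ and $1\leq R\leq\sqrt d$, and pointwise score error at most $\eta\leq1$.
For large $T$, the best worst-case squared Hellinger error over nondecreasing schedules is $\min\{1,d\eta^2R^2/\log T\}$, up to universal constants.
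The lower bound holds even if the schedule is tuned to the target and the network.
In high dimension, an exponentially small mean-square score error can make the output almost orthogonal to the target for exponentially long times.
A small gap alone does not cause these failures.
Omitting the learned term gives error $O(d/T)$ on the same targets, and using the same network in a flow operator gives $O(\eta^2/T)$.
}

\begin{document}
\maketitle

{\it Introduction.---}
A diffusion model produces samples by retracing a path of densities along which noise was added to the data.\cite{Ho,Song}
Its learned ingredient is the score, the logarithmic gradient of these densities.
The square root of each density is the ground state of a Schr\"odinger operator, the Score Hamiltonian.\cite{HalmosHanin}
Generation can therefore be posed as ground-state tracking, as in quantum annealing.\cite{KadowakiNishimori}

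Annealing theory offers two tools for this task.
A counterdiabatic (CD) term supplies the motion of the ground state,\cite{Berry} and a schedule that is flat at its end cancels the leading tracking errors.\cite{Morita,MoritaNishimori}
Ohzeki recently combined them in imaginary time.\cite{Ohzeki}
In that scheme the Hamiltonian is exact, and the CD term multiplies the state by a function computed from a trained score.
On a fixed finite grid, $r$ vanishing terminal derivatives give a squared Hellinger error $O(T^{-2r-2})$.
The coefficient, however, involves powers of the inverse terminal Hamiltonian, which is exponentially large for well-separated modes.
This leaves open what schedule design can guarantee over a class of targets.

This Letter answers the question, up to universal constants, for nondecreasing schedules and Gaussian-smoothed bounded data in $\mathbb R^d$.
The optimal worst-case error decays as $1/\log T$ and is proportional to the dimension (Proposition~\ref{prop:main}).
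The order $r=1$ already attains it.
If the score is accurate only in mean square, the sampler can fail almost completely (Proposition~\ref{prop:rare}).
In the worst case, the learned term is exponentially slower than no CD term at all, although a different use of the same network removes the obstruction (Proposition~\ref{prop:flow}).

Logarithmic laws caused by frozen barriers go back to Huse and Fisher in thermal annealing.\cite{HuseFisher}
For the denoising Hamiltonian, Fiorentino et al.\ observed that mode weights relax only early in the schedule.\cite{Fiorentino}
Halmos and Hanin obtained sharp gap-dependent bounds for annealed Langevin dynamics in the slow-driving regime.\cite{HalmosHanin}
Grabarits et al.\ found that low-order real-time CD approximations help little against exponentially small gaps.\cite{Grabarits}
Wen et al.\ showed that Feynman--Kac weights derived for an exact score become biased with a learned one,\cite{Wen} and Cao et al.\ showed that Langevin dynamics with an $L^p$-accurate drift can fail in high dimension.\cite{Cao}
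Here the drift is exact, and we identify the size of the bias that remains after the schedule has been optimized.

{\it Noising path and learned connection.---}
Throughout, $d\geq2$, $\beta\geq1$, and $D=\beta/2$.
Let $\mathcal P_R$ be the class of targets $p_0=\nu*N(0,\sigma^2I)$, where $0<\sigma\leq1$ and $\nu$ is a probability measure on $\{|x|\leq R\}$.
It contains the Gaussian-smoothed empirical distributions of data in this ball.
The noising process is $dX_t=-DX_t\,dt+\sqrt{2D}\,dW_t$ for $0\leq t\leq1$.
Its marginal $p_t$ is the law of $M_t+\sigma_tZ$, where $Z$ is standard normal and independent of $M_t$, and
\begin{equation}
 |M_t|\leq Re^{-Dt},\qquad \sigma_t^2=1-(1-\sigma^2)e^{-2Dt}.
 \label{eq:mixture}
\end{equation}
We write $\av{\cdot}_t$ and $\|\cdot\|_t$ for the mean and the $L^2$ norm under $p_t$.
The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to Lebesgue measure.

We label all fields by the noising time.
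Set $\phi_t=\sqrt{p_t}$, $S_t=\nabla\log p_t$, and
\begin{equation}
 \widehat H_t=-D\nabla^2+D\frac{\nabla^2\phi_t}{\phi_t}.
\end{equation}
In the generation coordinate $\lambda=1-t$, the density obeys $\partial_\lambda p_t=-\nabla\cdot(v_tp_t)$ with $v_t=D(x+S_t)$.
The exact connection is
\begin{equation}
 C_t=\partial_\lambda\log\phi_t
 =-\frac D2\left[d+\nabla\cdot S_t+(x+S_t)\cdot S_t\right].
\end{equation}
The learned connection $C^\theta_t$ of Ref.~\citen{Ohzeki} is this expression with $S_t$ replaced by $S^\theta_t=S_t+\epsilon_t$.
We always take $\epsilon_t(x)$ to be smooth and bounded together with its derivatives; no estimate depends on the derivative bounds.
The residual $\delta C_t=C^\theta_t-C_t$ is
\begin{equation}
 \delta C_t=-\frac D2\left[\nabla\cdot\epsilon_t+(x+2S_t)\cdot\epsilon_t+|\epsilon_t|^2\right].
 \label{eq:residual}
\end{equation}

A \emph{schedule} is a nondecreasing $C^1$ function on $[0,1]$ with $\lambda(0)=0$ and $\lambda(1)=1$.
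Pauses and arbitrarily fast sweeps are allowed.
The boundary-cancelling schedules are $\lambda_r(s)=1-(1-s)^{r+1}$.
With $t=1-\lambda(s)$, the sampler solves
\begin{equation}
 \partial_s\chi_s=\left[-T\widehat H_t+\lambda'(s)C^\theta_t\right]\chi_s,\qquad \chi_0=\sqrt{p_1}.
 \label{eq:evolution}
\end{equation}
Its output is $q_T=\chi_1^2/\|\chi_1\|^2$, and its squared Hellinger error is $H^2=1-\Omega$, where $\Omega=\int\sqrt{q_Tp_0}\,dx$.

Every such path is gapped.
Theorem~1.2 of Bardet et al.\cite{Bardet} states that the convolution of $N(0,a^2I)$ with a probability measure on a ball of radius $R$ has Poincar\'e constant at most $a^2e^{4R^2/a^2}$.
Since $\sigma_t\leq1$, it gives
\begin{equation}
 \|\psi-\av\psi_t\|_t^2\leq e^{4R^2/\sigma_t^2}\|\nabla\psi\|_t^2.
 \label{eq:poincare}
\end{equation}

{\it Residual as a growth rate.---}
Substituting $\chi_s=\phi_tf_s$ in Eq.~(\ref{eq:evolution}) gives
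\begin{equation}
 \partial_sf_s=TL_tf_s+\lambda'\delta C_tf_s,\qquad f_0=1,
 \label{eq:f}
\end{equation}
where $L_t=D(\nabla^2+S_t\cdot\nabla)$.
The final overlap is $\Omega=\av{f_1}_0/\|f_1\|_0$.

Let $\tau(s)=1-\lambda(1-s)$, which is nondecreasing from $0$ to $1$, and introduce the auxiliary diffusion
\begin{equation}
 d\widetilde X_s=TD\,S_{\tau(s)}(\widetilde X_s)\,ds+\sqrt{2TD}\,dW_s .
 \label{eq:aux}
\end{equation}
The Feynman--Kac formula reads
\begin{equation}
 f_1(x)=\mathbb E_xe^{\Phi},\qquad
 \Phi=\int_0^1\delta C_{\tau(s)}(\widetilde X_s)\,\tau'(s)\,ds .
 \label{eq:fk}
\end{equation}
The field $S_t+x/\sigma_t^2$ is bounded with all its spatial derivatives, so $\delta C_t$ and its derivatives grow at most linearly.
The Feynman--Kac formula therefore defines a positive solution $f_s$ that, with its derivatives, grows at most exponentially in $|x|$.
As $p_t$ has Gaussian tails, our integrations by parts have no boundary terms.

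In particular, Eq.~(\ref{eq:residual}) yields
\begin{equation}
 \av{\delta C_t\psi}_t=\frac D2\left\langle\epsilon_t\cdot\nabla\psi-\epsilon_t\cdot(x+S_t+\epsilon_t)\psi\right\rangle_t .
 \label{eq:weak}
\end{equation}
The first term is controlled by the energy $D\|\nabla\psi\|_t^2$.
The second acts even on functions that are constant within each mode.
It changes mode weights without any current between the modes, and the Hamiltonian can undo this change only across a barrier.

{\it Logarithmic barrier.---}
Barriers freeze when $\sigma_t$ falls to order $R/\sqrt{\log T}$.
Below that level, the second term of Eq.~(\ref{eq:weak}) accumulates at a rate of order $D\eta\sqrt d/\sigma_t$, where $\eta$ bounds the score error.
This suggests an amplitude error of order $\eta R\sqrt{d/\log T}$.
Our main result confirms this scale for the best possible schedule.

\begin{proposition}[Optimal worst-case error]
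\label{prop:main}
Let $1\leq R\leq\sqrt d$, $0<\eta\leq1$, and $T\geq\max\{\beta,200d,e^{40R^2}\}$.
Define
\begin{equation}
 \mathcal E_T=\min\left\{1,\frac{d\eta^2R^2}{\log T}\right\}.
\end{equation}

{\rm(i)} There are an equal-weight mixture of two Gaussians in $\mathcal P_R$ and a score with $\sup_{t,x}|\epsilon_t(x)|\leq\eta$ for which Eq.~(\ref{eq:evolution}) gives $H^2\geq10^{-9}\mathcal E_T$ under every schedule and every run time at most $T$.

{\rm(ii)} For every target in $\mathcal P_R$ and every score with $\sup_{t,x}|\epsilon_t(x)|\leq\eta$, the schedule $\lambda_1$ with run time $T$ gives $H^2\leq4000\,\mathcal E_T$.
The same holds for each $\lambda_r$, $r\geq1$, with run time $(r+1)T/2$.
\end{proposition}

The instance in (i) is fixed before the schedule is chosen, so knowing the target and the network does not help.
For fixed $d,R,\eta,\beta$ and tolerance $\gamma\to0$, the shortest run time that guarantees $H^2\leq\gamma$ on the whole class is
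\begin{equation}
 T=\exp\left[\Theta\left(d\eta^2R^2/\gamma\right)\right].
 \label{eq:time}
\end{equation}
The width of the hard target depends on $T$, so there is no conflict with the fixed-target asymptotics of Ref.~\citen{Ohzeki}.
The next two sections prove (i) and (ii).

{\it Frozen mode weights.---}
Write $x=(\xi,y)$ with $y\in\mathbb R^n$ and $n=d-1$.
Consider
\begin{equation}
 p_0=w\mu_++(1-w)\mu_-,\qquad \mu_\pm=N\bigl((\pm R,0),\sigma^2I\bigr),
 \label{eq:target}
\end{equation}
with $\sigma\leq1/2$.
Set $t_*=\sigma^2/(6D)$, which is at most $1/12$, and $m_t=Re^{-Dt}$.
In the window $0\leq t\leq t_*$, Eq.~(\ref{eq:mixture}) gives
\begin{equation}
 \sigma^2\leq\sigma_t^2\leq\tfrac43\sigma^2,\qquad \tfrac{23}{24}R\leq m_t\leq R .
 \label{eq:window}
\end{equation}

Choose smooth cutoffs $h$ and $\zeta$ with values in $[0,1]$.
The function $h(t)$ vanishes for $t\geq t_*$ and has $\int_0^1h\,dt=t_*/2$.
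The function $\zeta(\xi)$ is $0$ for $\xi\leq-R/4$ and $1$ for $\xi\geq R/4$, with $|\zeta'|\leq4/R$.
With $u(z)=ze^{-z^2/2}$, $z_i=y_i/\sigma$, and a strength $\alpha>0$, define
\begin{equation}
 \epsilon_t(x)=\frac{\alpha h(t)\zeta(\xi)}{n\sigma}\bigl(0,u(z_1),\ldots,u(z_n)\bigr).
 \label{eq:error}
\end{equation}
This error weakens the transverse restoring force of one mode.
It satisfies $|\epsilon_t|\leq\alpha/(\sigma\sqrt n)$.

\begin{proposition}[Schedule-independent amplification]
\label{prop:frozen}
Let $K=R^2/\sigma^2\geq2400$, $\sigma\leq1/2$, $e^{-K/4}\leq w\leq1/2$, $0<\alpha\leq n/10$, and $DT/R^2\leq e^{K/32}$.
For Eqs.~(\ref{eq:target}) and (\ref{eq:error}) and every schedule, $f_1\leq e^{\alpha/8}$, and the means $a_\pm=\int f_1\,d\mu_\pm$ satisfy
\begin{equation}
 a_+\geq e^{\alpha/600},\qquad a_-\leq1+e^{-K/40}\left(e^{\alpha/8}-1\right).
 \label{eq:amplification}
\end{equation}
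\end{proposition}

\begin{proof}
Let $\mathbb E_\pm$ denote expectation when Eq.~(\ref{eq:aux}) starts from $\mu_\pm$, so that $a_\pm=\mathbb E_\pm e^\Phi$.

\emph{Size of the exponent.}
The transverse score is $-y/\sigma_t^2$.
Equations~(\ref{eq:residual}) and (\ref{eq:error}) give
\begin{align}
 \delta C_t&=\frac{D\alpha h\zeta}{2\sigma^2}\,\frac1n\sum_{i=1}^n\Gamma_i,\nonumber\\
 \Gamma_i&=\ell_tz_iu(z_i)-u'(z_i)-\frac{\alpha}{n}h\zeta\,u(z_i)^2,
 \label{eq:bracket}
\end{align}
where $\ell_t=2\sigma^2/\sigma_t^2-\sigma^2$ lies in $[5/4,2]$ throughout the window.
Since $0\leq zu\leq2/e$, $|u'|\leq1$, and $u^2\leq1/e$, we have $|\Gamma_i|\leq3$.
For every schedule, $\tau'\geq0$ and
\begin{equation}
 \int_0^1\frac{D\alpha h(\tau(s))}{2\sigma^2}\,\tau'(s)\,ds=\frac\alpha{24}.
 \label{eq:mass}
\end{equation}
Thus $|\Phi|\leq\alpha/8$, which proves the bound on $f_1$.
Let $\Phi_0$ be the exponent obtained by setting $\zeta=1$ in Eq.~(\ref{eq:bracket}).
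It also satisfies $|\Phi_0|\leq\alpha/8$.

\emph{Mean growth.}
Under $\mathbb E_+$, each transverse coordinate of $\widetilde X_s$ is a centered Gaussian.
Its variance solves
\begin{equation}
 V'=2TD\left(1-V/\sigma_{\tau(s)}^2\right),\qquad V(0)=\sigma^2 .
\end{equation}
Because $\sigma_{\tau(s)}$ is nondecreasing, $\sigma^2$ is a subsolution and $\sigma_{\tau(s)}^2$ is a supersolution.
Within the window, $z_i$ therefore has variance $\vartheta\in[1,4/3]$, however fast or slow the schedule is.
Gaussian integration gives
\begin{align}
 \mathbb E_+[z_iu(z_i)]&=\vartheta(1+\vartheta)^{-3/2}\geq\tfrac13,\nonumber\\
 \mathbb E_+[u'(z_i)]&=\vartheta^{-1}\mathbb E_+[z_iu(z_i)].
\end{align}
As $\ell_t-\vartheta^{-1}\geq1/4$, the mean of $\Gamma_i$ with $\zeta=1$ is at least $1/12-1/(10e)>1/24$.
Equation~(\ref{eq:mass}) now gives
\begin{equation}
 \mathbb E_+\Phi_0\geq\alpha/576.
 \label{eq:mean}
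\end{equation}

\emph{Confinement.}
The first component of the exact score is
\begin{equation}
 \Sigma_t(\xi)=\frac{m_t}{\sigma_t^2}\tanh\left(\frac{m_t\xi}{\sigma_t^2}+\frac12\log\frac w{1-w}\right)-\frac{\xi}{\sigma_t^2}.
\end{equation}
Let $t\leq t_*$ and $\xi\geq R/4$.
By Eq.~(\ref{eq:window}), the argument of the hyperbolic tangent is at least $23K/128-K/8=7K/128$.
Hence $m_t\tanh(\cdot)\geq11R/12$.
With $k=R/(8\sigma^2)$, it follows that $\Sigma_t\geq k$ on $[R/4,3R/4]$, while $\Sigma_t\geq-\xi/\sigma^2$ for larger $\xi$.

For $\Psi(\xi)=e^{-k(\xi-R/4)}$ we have $L_t\Psi=Dk(k-\Sigma_t)\Psi$, which is nonpositive on $[R/4,3R/4]$.
For $\xi\geq3R/4$, it is at most $Dk(k+\xi/\sigma^2)\Psi$, and this function decreases because $k\xi>1$.
Evaluating it at $3R/4$ gives
\begin{equation}
 L_t\Psi\leq\frac{DK^2}{8R^2}e^{-K/16}\qquad(\xi\geq R/4,\ t\leq t_*).
\end{equation}
Initially, $\int\Psi\,d\mu_+=e^{-11K/128}\leq e^{-K/16}$.

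Stop the process when its first coordinate is at most $R/4$ or $\tau(s)$ leaves the window.
In the first case, which includes starting below $R/4$, the stopped value of $\Psi$ is at least $1$.
By It\^o's formula, the probability of this case is at most
\begin{equation}
 \left(1+\frac{DTK^2}{8R^2}\right)e^{-K/16}
 \leq\left(1+\frac{K^2}8\right)e^{-K/32}\leq e^{-K/40},
\end{equation}
where the last step uses $K\geq2400$.
The weight entered only through $|\log[w/(1-w)]|\leq K/4$.
By reflection, the same bound holds for reaching $\xi\geq-R/4$ from $\mu_-$.

\emph{Conclusion.}
Starting from $\mu_+$, we have $\Phi=\Phi_0$ except with probability $e^{-K/40}$.
Equation~(\ref{eq:mean}) gives $\mathbb E_+\Phi\geq\alpha/576-e^{-K/40}\alpha/4\geq\alpha/600$, and Jensen's inequality bounds $a_+$.
Starting from $\mu_-$, we have $\Phi=0$ except with probability $e^{-K/40}$, and $\Phi\leq\alpha/8$ always.
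This bounds $a_-$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(i)]
Take $K=64\log T$, $\sigma=R/\sqrt K$, $w=1/2$, and $\alpha=\min\{1/10,\eta\sigma\sqrt n\}$.
Then $K\geq2560R^2$ and $|\epsilon_t|\leq\eta$.
Any run time $T'\leq T$ satisfies $DT'/R^2\leq T^2=e^{K/32}$, so Proposition~\ref{prop:frozen} applies.
It gives $a_+-a_-\geq\alpha/700$.

The variance of $f_1$ under $p_0$ is at least the variance $(a_+-a_-)^2/4$ of its component means.
Since $\|f_1\|_0^2\leq e^{\alpha/4}$,
\begin{equation}
 H^2\geq\frac{1-\Omega^2}2\geq\frac{(a_+-a_-)^2}{8e^{\alpha/4}}\geq2\times10^{-7}\alpha^2 .
\end{equation}
Finally, $n\geq d/2$ implies $\alpha^2\geq\mathcal E_T/128$.
\end{proof}

{\it Matching upper bound.---}
We first control multiplication by the velocity.
For $x=M_t+\sigma_tZ$, the score is $-\mathbb E[Z\mid x]/\sigma_t$.
Therefore
\begin{equation}
 x+S_t(x)=\mathbb E\left[M_t-(\sigma_t^{-1}-\sigma_t)Z\,\middle|\,x\right].
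 \label{eq:tweedie}
\end{equation}
For a function $\psi(x)$, Gaussian integration by parts gives
\begin{equation}
 \mathbb E[|Z|^2\psi^2]=d\|\psi\|_t^2+2\sigma_t\mathbb E[\psi Z\cdot\nabla\psi].
\end{equation}
By Young's inequality, $\mathbb E[|Z|^2\psi^2]\leq2d\|\psi\|_t^2+4\sigma_t^2\|\nabla\psi\|_t^2$.
Introduce $\omega=(1-e^{-2Dt})^{1/2}\leq\sigma_t$, which does not depend on the target.
Equation~(\ref{eq:tweedie}), Jensen's inequality, and $R\leq\sqrt d$ yield
\begin{equation}
 \|(x+S_t)\psi\|_t\leq\frac{3\sqrt d}{\omega}\|\psi\|_t+2\|\nabla\psi\|_t .
 \label{eq:velocity}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
Use $\lambda\in[0,1)$ as the time variable and denote its derivative by a dot.
Equation~(\ref{eq:f}) becomes $\dot f=\kappa L_tf+\delta C_tf$, where $\kappa$ is the run time divided by $\lambda'$.
For $r\geq1$ we have $\lambda_r'=(r+1)t^{r/(r+1)}\leq(r+1)\sqrt t$.
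In all the stated cases, therefore,
\begin{equation}
 \kappa\geq T/(2\sqrt t)\geq8.
 \label{eq:kappa}
\end{equation}

\emph{Energy inequality.}
Set
\begin{equation}
 F=\frac f{\av f_t},\qquad Y=\|F\|_t^2-1,\qquad U=F-1-Y,
\end{equation}
and $G=\|\nabla F\|_t$.
Initially $Y=0$, and at the end $H^2=1-(1+Y)^{-1/2}\leq Y$.
Differentiating $1+Y=\av{f^2}_t/\av f_t^2$, with $\dot p_t=2C_tp_t$ and $\av{C_t}_t=0$, gives
\begin{align}
 \tfrac12\dot Y&=-\kappa DG^2+\av{(\delta C_t+C_t)F^2}_t\nonumber\\
 &\qquad-(1+Y)\av{(\delta C_t+2C_t)F}_t\nonumber\\
 &=-\kappa DG^2+\av{\delta C_tFU}_t+\av{C_tU^2}_t .
 \label{eq:energy}
\end{align}
As long as $Y\leq1$, we have $\|F\|_t^2\leq2$, $\|U\|_t^2=Y+Y^2\leq2Y$, and $\|F+U\|_t=1+Y\leq2$.
Also $\nabla(FU)=(F+U)\nabla F$.
Apply Eq.~(\ref{eq:weak}) with $\psi=FU$ and Eq.~(\ref{eq:velocity}) with $\psi=F$.
Since $\eta\leq1$,
\begin{align}
 \frac{\av{\delta C_tFU}_t}D
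 &\leq\eta\left(1+\sqrt{2Y}\right)G+\eta\left(\frac{3\sqrt d}\omega+\eta\right)\sqrt Y\nonumber\\
 &\leq\frac52\eta G+\frac{4\eta\sqrt{dY}}\omega .
\end{align}
The continuity equation and Eq.~(\ref{eq:velocity}) with $\psi=U$ give
\begin{equation}
 \frac{\av{C_tU^2}_t}D=\av{U(x+S_t)\cdot\nabla F}_t
 \leq\frac{3\sqrt{2dY}}\omega G+2G^2 .
\end{equation}
Insert both estimates in Eq.~(\ref{eq:energy}).
Using $\kappa\geq8$ and applying $cG\leq\kappa G^2/4+c^2/\kappa$ to the two terms linear in $G$, we obtain
\begin{equation}
 \frac{\dot Y}{2D}\leq-\frac{\kappa G^2}4+\frac{7\eta^2}\kappa+\frac{18dY}{\kappa\omega^2}+\frac{4\eta\sqrt{dY}}\omega .
 \label{eq:differential}
\end{equation}

Define $\omega_*^2=16R^2/\log T\leq1/2$ and $Y_*=d\eta^2\omega_*^2$.
We show that $H^2\leq250Y_*$.
We may assume $250Y_*<1$, since $H^2\leq1$ always.
During generation, $\omega^2$ decreases from $1-e^{-\beta}>1/2$ to $0$.

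\emph{Before freezing, $\omega\geq\omega_*$.}
Equation~(\ref{eq:poincare}) gives $G^2\geq T^{-1/4}Y$.
If $Y=Y_*$, the right side of Eq.~(\ref{eq:differential}) divided by $Y_*$ is at most
\begin{equation}
 -\frac{T^{3/4}}8+\frac1{\omega_*^2}\left(\frac{14}{dT}+\frac{36d}T+4\right)
 \leq-\frac{T^{3/4}}8+\frac{5\log T}{16}.
\end{equation}
This is negative, so $Y\leq Y_*$ throughout this stage.

\emph{After freezing, $\omega\leq\omega_*$.}
Drop the negative term in Eq.~(\ref{eq:differential}) and set $J=\sqrt{Y+Y_*}$.
Since $\eta^2\leq dY_*/\omega^2$,
\begin{equation}
 \dot J\leq\frac{18Dd}{\kappa\omega^2}J+\frac{4D\eta\sqrt d}\omega .
\end{equation}
Here $\partial_t\omega^2=2D(1-\omega^2)\geq D\geq1/2$.
Thus $D\,dt\leq2\omega\,d\omega$ and $t\leq2\omega^2$, and Eq.~(\ref{eq:kappa}) gives $1/\kappa\leq2\sqrt2\,\omega/T$.
The integrals over this stage satisfy
\begin{equation}
 \int\frac{18Dd}{\kappa\omega^2}\,dt\leq\frac{72d}T\leq\frac12,\qquad
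 \int\frac{4D\eta\sqrt d}\omega\,dt\leq8\sqrt{Y_*}.
\end{equation}
Gr\"onwall's inequality yields $J\leq e^{1/2}(\sqrt2+8)\sqrt{Y_*}$, and hence $Y\leq250Y_*<1$.
The condition $Y\leq1$ is therefore never violated.
By continuity the bound holds at $s=1$, and $250Y_*=4000\,d\eta^2R^2/\log T$.
\end{proof}

{\it Rare-mode amplification.---}
Training controls the mean-square score error, which is insensitive to modes of small weight.
The amplification in Eq.~(\ref{eq:amplification}) does not depend on that weight, and it can be exponential in the dimension.

\begin{proposition}[Failure at exponentially small loss]
\label{prop:rare}
Let $n=d-1\geq6000$ and $w=e^{-n/6000}$.
Take the target in Eq.~(\ref{eq:target}) with $\sigma=1/2$ and $R=\sqrt n/2$.
There is a score whose error is $2$-Lipschitz in $x$ and satisfies $\av{|\epsilon_t|^2}_t\leq nw$ for all $t$, such that Eq.~(\ref{eq:evolution}) gives
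\begin{equation}
 H^2\geq1-3\sqrt w
\end{equation}
for every schedule and every $T\leq e^{n/32}/\beta$.
\end{proposition}

\begin{proof}
Use Eq.~(\ref{eq:error}) with $\alpha=n/10$.
Its derivatives in $y$ and $\xi$ have operator norms at most $2/5$ and $8/5$, respectively.
Moreover, $|\epsilon_t|^2\leq n/25$, and the error vanishes unless $t\leq t_*$ and $\xi>-R/4$.
By Eq.~(\ref{eq:window}) and the Gaussian tail bound, this half-space has $p_t$-probability at most $w+e^{-n/6}\leq2w$.
This proves the bound on the loss.

Proposition~\ref{prop:frozen} applies with $K=n$ and gives $a_+\geq1/w$ and $a_-\leq2$.
Since $\|f_1\|_0\geq\sqrt w\,a_+$, we obtain $\Omega\leq(wa_++2)/(\sqrt w\,a_+)\leq3\sqrt w$.
\end{proof}

The same score is excellent for ordinary reverse diffusion started from $p_1$.
Girsanov's theorem bounds the relative entropy of $p_0$ with respect to that sampler's output by $D\int_0^1\av{|\epsilon_t|^2}_t\,dt\leq Dnw$.\cite{ChenChewi}

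{\it Flow-operator connection.---}
To separate the role of the gap from that of the connection, we keep the Hamiltonian and change only the CD term.
For a velocity field $b$, define the antisymmetric operator
\begin{equation}
 \mathcal A_b=-b\cdot\nabla-\tfrac12\nabla\cdot b .
\end{equation}
Up to a factor $i$, it is the flow-field CD Hamiltonian of Patra and Jarzynski.\cite{PatraJarzynski}
It is exact for $b=v_t$, because $\mathcal A_{v_t}\phi_t=C_t\phi_t$.
For the learned velocity $v_t^\theta=D(x+S_t^\theta)$, replacing $\nabla\chi$ by $S_t^\theta\chi/2$ in $\mathcal A_{v_t^\theta}\chi$ gives $C_t^\theta\chi$.
Without this replacement, there is a gap-free estimate.
It is an amplitude analogue of the action bound of Guo, Tao, and Chen for annealed Langevin dynamics.\cite{GuoTaoChen}

\begin{proposition}[Removal of the barrier]
\label{prop:flow}
Let $p_0\in\mathcal P_R$ and $T>0$, and use the schedule $\lambda_1$.
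If $C_t^\theta$ is omitted from Eq.~(\ref{eq:evolution}), then
\begin{equation}
 H^2\leq\frac{R^2+2d}{8T}.
 \label{eq:nocd}
\end{equation}
If $C^\theta_t$ is replaced by $\mathcal A_{v_t^\theta}$, then
\begin{equation}
 H^2\leq\frac\beta{8T}\int_0^1\av{|\epsilon_t|^2}_t\,dt .
 \label{eq:flowcd}
\end{equation}
\end{proposition}

\begin{proof}
The two cases use $\mathcal A_{b_t}$ with $b_t=0$ and $b_t=v_t^\theta$.
The drift has bounded derivatives, and the potential is bounded below and has derivatives of polynomial growth.
The Feynman--Kac solution $\chi_s$ is therefore positive and rapidly decreasing together with its derivatives.

Let $\varphi=\chi_s/\|\chi_s\|$, $\Omega_s=(\phi_t,\varphi)>0$, and $G=\|\nabla\varphi-S_t\varphi/2\|$.
Then $(\varphi,\widehat H_t\varphi)=DG^2$.
Antisymmetry and $\widehat H_t\phi_t=0$ give
\begin{equation}
 \partial_s\Omega_s=TDG^2\Omega_s+\lambda'(\phi_t,\mathcal A_{b_t-v_t}\varphi).
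\end{equation}
For $a=b_t-v_t$, integration by parts shows that
\begin{equation}
 (\phi_t,\mathcal A_a\varphi)=-\frac12\int\phi_t\,a\cdot\left(\nabla\varphi-\tfrac12S_t\varphi\right)dx
 \geq-\frac12\|a\|_tG .
\end{equation}
Minimizing over $G$ yields $\partial_s\Omega_s^2\geq-\lambda'^2\|a\|_t^2/(8DT)$.
Since the initial overlap is $1$ and $\lambda_1'=2\sqrt t$,
\begin{equation}
 H^2\leq1-\Omega_1^2\leq\frac1{4DT}\int_0^1\sqrt t\,\|b_t-v_t\|_t^2\,dt .
\end{equation}
For $b_t=v_t^\theta$ we have $b_t-v_t=D\epsilon_t$, which proves Eq.~(\ref{eq:flowcd}).
For $b_t=0$, Eq.~(\ref{eq:tweedie}) gives
\begin{equation}
 \frac{\|v_t\|_t^2}{D^2}\leq R^2e^{-2Dt}+d\,\frac{(1-\sigma_t^2)^2}{\sigma_t^2}
 \leq R^2e^{-2Dt}+\frac d{2Dt}.
\end{equation}
Integration proves Eq.~(\ref{eq:nocd}).
\end{proof}

{\it Discussion.---}
With the same exact Hamiltonian, three choices of connection lead to very different guarantees on $\mathcal P_R$.
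To ensure $H^2\leq\gamma$ for small $\gamma$, the learned multiplicative term needs the exponential time in Eq.~(\ref{eq:time}), however small the fixed error $\eta>0$ is.
With no CD term, $T=(R^2+2d)/(8\gamma)$ suffices.
With the flow operator, $T=\beta\eta^2/(8\gamma)$ suffices, and a mean-square error bound is enough.
On this class, the form of the connection therefore matters far more than the order of boundary cancellation.

Our lower bounds concern constructed score errors and do not assert that training produces them.
The constants are not optimized and give no numerical prediction for the benchmark of Ref.~\citen{Ohzeki}.
As in that work, the Hamiltonian and the initial state are exact; errors in either would need a separate estimate.
Monotonicity of the schedule enters through the variance comparison and the sign of $\tau'$ in Eq.~(\ref{eq:mass}).
Whether schedules that repeatedly add noise can overcome the logarithmic barrier remains open.

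\begin{thebibliography}{99}
\bibitem{Ho} J. Ho, A. Jain, and P. Abbeel, Adv. Neural Inf. Process. Syst. \textbf{33}, 6840 (2020).
\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole, Proc. ICLR, 2021.
\bibitem{HalmosHanin} P. Halmos and B. Hanin, arXiv:2606.05217.
\bibitem{KadowakiNishimori} T. Kadowaki and H. Nishimori, Phys. Rev. E \textbf{58}, 5355 (1998).
\bibitem{Berry} M. V. Berry, J. Phys. A \textbf{42}, 365303 (2009).
\bibitem{Morita} S. Morita, J. Phys. Soc. Jpn. \textbf{76}, 104001 (2007).
\bibitem{MoritaNishimori} S. Morita and H. Nishimori, J. Math. Phys. \textbf{49}, 125210 (2008).
\bibitem{Ohzeki} M. Ohzeki, \emph{Boundary-Cancelled Score-Hamiltonian Sampling}, arXiv:2609.05904.
\bibitem{HuseFisher} D. A. Huse and D. S. Fisher, Phys. Rev. Lett. \textbf{57}, 2203 (1986).
\bibitem{Fiorentino} A. Fiorentino, T. Reents, F. Montorsi, E. Drigo, G. Pizzi, F. Grasselli, and N. Marzari, arXiv:2612.35169.
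\bibitem{Grabarits} A. Grabarits, F. Balducci, and A. del Campo, arXiv:2410.02520.
\bibitem{Wen} Z. Wen, L. Grenioux, W. E, and J. Han, arXiv:2610.01933.
\bibitem{Cao} D. Y. Cao, A. Y. Chen, K. Sridharan, and Y. Wu, arXiv:2603.11319.
\bibitem{Bardet} J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt, Bernoulli \textbf{24}, 333 (2018); arXiv:1507.02389.
\bibitem{ChenChewi} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, Proc. ICLR, 2023; arXiv:2209.11215.
\bibitem{PatraJarzynski} A. Patra and C. Jarzynski, New J. Phys. \textbf{19}, 125009 (2017).
\bibitem{GuoTaoChen} W. Guo, M. Tao, and Y. Chen, Proc. ICLR, 2025; arXiv:2407.16936.
\end{thebibliography}

\end{document}
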